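# Out of Step: What can a CNN compute at two different strides?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Lucey showed that a strided CNN can be rewritten with unity stride once its input image is reshaped. We ask which functions can be computed at two different strides on the *same* image, and answer this for nonlinear networks with analytic activations. Suppose two classifiers with coprime total strides agree on all periodic images of a large size, and some layer has cumulative stride $s$, receptive field $k\times k$ and $C$ channels, where $C\lfloor k/s\rfloor<s$. We prove that near almost every image the common function depends only on boundedly many Fourier-weighted sums of features of $(k-s+1)\times(k-s+1)$ patches. Without overlap, these are at most $C$ sums of single-pixel features. The threshold $C<s$ is exact whenever $k<2s$, and the statement is false for one-dimensional signals. Doubling the channels whenever the resolution is halved is thus the critical growth rate for this collapse.

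## 1. Introduction

The stride of a Convolutional Neural Network (CNN) is usually chosen for convenience, and one would like to know how much it affects what the network can compute. Kong and Lucey [1] showed that every all convolutional net has an equivalent that uses unity stride only. Their construction splits the image into $s^2$ sub-sampled copies and treats these as channels. The stride therefore survives in the preprocessing, since one step of the new network is $s$ pixels of the old image.

This leaves a basic question: which functions can be computed both with stride $s$ and with another stride, such as one, when the image is left as it is? The short answer is **only pooled local features**, unless the number of channels keeps pace with the stride.

Two small examples show both sides. Cut an image into $s\times s$ blocks. To compute $\sum_i f(x_i)$, each block needs to report one number, whatever $s$ is. To compute the sum of products of horizontally adjacent pixels, the obvious method has each block report its left and right edges as well, which takes $2s+1$ numbers. We show that below $s$ channels the first method is essentially the only one, however deep the network and however powerful its later layers.

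**Contributions:**

- We determine the form of every analytic shift-invariant function that passes through a strided layer with $C\lfloor k/s\rfloor<s$ (Theorems 1 and 2). Receptive fields may overlap, and nothing beyond analyticity is assumed of the later layers.
- We deduce that a stride-independent network that does more than pool needs channels proportional to its cumulative stride. For a fixed unity-stride network, this rate is also sufficient.
- We show that the threshold is exact for $k<2s$, and that the result requires two spatial dimensions.

## 2. Related Work

Two coprime strides force invariance under every shift (Property 1), so our question is tied to shift invariance. Azulay and Weiss [2] documented its failure in strided CNNs, and observed that pooling a shiftable feature map is invariant. Zhang [3] reduced the failure by low-pass filtering. Exact invariance was obtained by Chaman and Dokmanić [4], whose sampling grid depends on the input, and by Michaeli *et al.* [5], whose ideal filters span the whole image. These works give constructions and sufficient conditions. To our knowledge, none describes all invariant functions available with a fixed grid and bounded receptive fields.

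Kohn *et al.* [6] described the function spaces of strided networks that are linear, one-dimensional and single-channel. Cobham's theorem [7] and Bell's linear extension of it [8] are similar in spirit to our result, as they show that a sequence with finite descriptions in two independent bases is very simple. They do not cover nonlinear functions of real images.

The closest mathematical precedent comes from economics. Leontief [9] and Gorman [10] showed that if overlapping groups of variables each enter a function through one scalar index, then the function has an additive structure. This corresponds to $C=1$ and $k=s$. With vector indices that conclusion fails in general, as Section 7 shows, and we recover it from the geometry of the plane.

We borrow three ideas. The pigeonhole step in Lemma 1 follows Morse and Hedlund [11]. Routing paths around obstacles, and then trivializing a cocycle by freezing distant variables, follows the cohomology theory of multidimensional shifts [12]. The decomposition into patches is the Möbius inversion used for Markov random fields [13]. We prove what we need of each.

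## 3. Prerequisite: Striding as a Rank Constraint

Pixels form the torus $T=(\mathbb Z/N)^2$, with the maximum-norm distance. An image is $x\in(\mathbb R^c)^T$, and a *coordinate* $\mu=(i,\alpha)$ is a pixel together with an input channel. Throughout, $F:(\mathbb R^c)^T\to\mathbb R^m$ is real analytic.

**Definition 1** (Bottleneck). Let $s$ divide $N$, and let $k\ge s$. The function $F$ has an $(s,k,C)$-*bottleneck* if
$$F(x)=G\big((h_a(x|_{a+[0,k)^2}))_{a}\big),$$
where $a$ runs over a coset of $sT$, each $h_a$ takes values in $\mathbb R^C$, and $G$ and the $h_a$ are analytic. The squares $a+[0,k)^2$ are the *windows*.

By a *classifier* we mean a CNN with circular padding and analytic activations (such as GELU, softplus, tanh or polynomials), followed by global average pooling and an analytic head. Its total stride is assumed to divide $N$. Each layer gives a bottleneck, with $s$ its cumulative stride, $C$ its number of channels, and $k$ its receptive field size, enlarged to $s$ if necessary.

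**Property 1.** *If two classifiers with coprime total strides compute $F$, then $F$ is invariant under all shifts.*

*Proof.* Shifting the image by a multiple of the total stride permutes the positions of the last feature map, so the pooled output is unchanged. The multiples of two coprime integers generate all shifts. ∎

From here through Theorem 2 we make the following assumption.

**Assumption (A).** $F$ is shift-invariant and has an $(s,k,C)$-bottleneck with $C\kappa<s$, where $\kappa=\lfloor k/s\rfloor$. Moreover $N\ge 8r$, where $J$ is the least positive integer with $J(s-C\kappa)>k-s$, and
$$n=C\kappa J+1,\qquad r=3n+k .$$

These constants do not depend on $N$, $c$ or $m$. If $k=s$, then $J=1$ and $N\ge32s$ suffices.

For $a\in T$, define the *box* $B_a=a+[0,n)^2$, and let $V_a$ be the ball of radius $r$ about $a$. Two pixels are *far* if their distance exceeds $2r$, so that their balls are disjoint.

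**Definition 2** (Local fields). Let $\mathbb K$ be the field of quotients of analytic functions of $x$. For $S\subseteq T$, let $K(S)$ be the subfield of elements that depend only on $S$, meaning that their derivatives in all coordinates outside $S$ vanish. Write $K^e=K(T\setminus B_e)$.

Each $K(S)$ is closed under differentiation. Also $K(S)\cap K(S')=K(S\cap S')$, and $K(\emptyset)=\mathbb R$ by the identity theorem.

Let $\tau_v$ be the automorphism of $\mathbb K$ that replaces each variable $x_i$ by $x_{i+v}$. We call the row vectors $g_\mu=\partial_\mu F\in\mathbb K^m$ the *entries* of the gradient. Shift invariance gives $\tau_vg_{(i,\alpha)}=g_{(i+v,\alpha)}$.

**Property 2.**

(a) *The entries in $B_a$ span a space of dimension at most $CJ^2$ over $K(V_a)$.*

(b) *The entries in a vertical segment of $n$ pixels span a space of dimension at most $n-1$ over $K(S)$. Here $S$ consists of the pixels at distance less than $k$ from the segment that lie at most $k-s$ columns to its right. The same holds with left in place of right, and for horizontal segments with above or below.*

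*Proof.* By the chain rule,
$$g_\mu=\sum_{a}\sum_{l=1}^C\partial_\mu h_{a,l}\;\frac{\partial G}{\partial h_{a,l}} .$$
Only windows containing the pixel of $\mu$ contribute, and $\partial_\mu h_{a,l}$ depends only on its window. So if $w$ windows meet a set, its entries span dimension at most $Cw$ over the field of the union of those windows. By shift invariance, we may choose the coset of windows freely in each direction.

Place the left ends of the windows at $-k+s\mathbb Z$. The definition of $J$ gives $n\le(J+1)s-k$, so at most $J$ windows meet the interval $[0,n)$. Doing this in both directions proves (a).

Place the left ends at $1+s\mathbb Z$ instead. Then exactly $\kappa$ windows contain $0$, and none extends beyond $k-s$. Use this placement horizontally and the previous one vertically. The resulting bound is $C\kappa J=n-1$, which proves (b). The other cases are symmetric. ∎

**Property 3.** *The complement of $V_a\cup V_{a'}$ is connected by horizontal and vertical unit steps. For any three pixels, some pixel is far from all three.*

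*Proof.* Since $2(2r+1)<N$, some row and some column miss both balls. Their union is connected. Take a pixel outside the balls. Neither ball meets both its row and its column, so one of these two cycles meets at most one ball. A cycle minus an interval is connected, and this one meets the free column or the free row. The second claim follows from $3(4r+1)^2<64r^2\le N^2$. ∎

The connectivity in Property 3 is what fails in one dimension.

## 4. Separating Local from Global in the Gradient

Each derivative $g_\mu$ may depend on the entire image. We now show that all of its long-range dependence passes through one matrix of bounded size, shared by every pixel.

**Theorem 1.** *Under (A), there are an integer $D\le CJ^2$, a matrix $\Lambda\in\mathbb K^{D\times m}$, column vectors $\psi_{(i,\alpha)}\in K(V_i)^D$, and a representation $\rho:T\to GL_D(\mathbb R)$ such that*
$$g_\mu=\psi_\mu^{\top}\Lambda,\qquad \psi_{(i,\alpha)}=\rho(i)\,\tau_i\psi_{(0,\alpha)}.\tag{1}$$
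*The rows of $\Lambda$ are linearly independent over every $K^e$. Every box contains $D$ coordinates $\mu$ whose vectors $\psi_\mu$ form a basis of $\mathbb K^D$.*

*Proof.* Among the entries in $B_0$, choose a basis of their span over $K(V_0)$, and stack it into a $D\times m$ matrix $\Gamma_0$. Property 2(a) gives $D\le CJ^2$. If $D=0$, then $F$ is constant and there is nothing to prove. The matrix $\Gamma_a=\tau_a\Gamma_0$ is the corresponding basis in $B_a$.

**Transport between boxes.** The rows of $\Gamma_a$ remain independent over $K^e$ whenever $e$ is far from $a$. Otherwise one row would be a $K^e$-combination of a maximal independent set of rows. Lemma 2 below, with $a'=a$, would put the coefficients in $K(V_a)$, a contradiction.

Given $a$ and $a'$, choose $e$ far from both, and join $a$ to $a'$ by a path avoiding $V_e$. Since $K(V_a)\subseteq K^e$, Lemma 1 below gives
$$\Gamma_{a'}=A_{a'a}\Gamma_a$$
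with $A_{a'a}$ a matrix over $K^e$. By Lemma 2, its elements lie in $K(V_a\cup V_{a'})$. Independence over $K^e$, now with $e$ far from three given pixels, yields
$$A_{aa}=I,\qquad A_{a''a}=A_{a''a'}A_{a'a}.\tag{2}$$
In particular, all these matrices are invertible.

**Splitting the transport.** Fix an image $x^*$ at which no denominator of these finitely many matrices vanishes. Let $\pi_S$ freeze the pixels outside $S$ at their values in $x^*$. This is a ring homomorphism on quotients whose denominator is nonzero at $x^*$. If such a quotient $\varphi$ lies in $K(S')$, then $\pi_{S'}\varphi=\varphi$ and $\pi_S\varphi=\pi_{S\cap S'}\varphi$. Both identities hold on a small cube about $x^*$, and hence in $\mathbb K$.

For $e$ far from $a$, set
$$P_a=\pi_{V_a}(A_{ae})\,A_{e0}(x^*)\in GL_D(K(V_a)).$$
This does not depend on $e$. Indeed, if $e'$ is also far from $a$, applying $\pi_{V_a}$ to (2) gives $\pi_{V_a}(A_{ae})=\pi_{V_a}(A_{ae'})A_{e'e}(x^*)$.

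Now take $e$ far from both $a$ and $a'$, and apply $\pi_{V_a\cup V_{a'}}$ to $A_{a'e}=A_{a'a}A_{ae}$. We obtain $P_{a'}=A_{a'a}P_a$. Therefore
$$\Lambda=P_a^{-1}\Gamma_a$$
is the same for every $a$. Taking $a$ far from $e$ shows that its rows are independent over $K^e$.

We may thus *cancel* $\Lambda$ from any linear relation whose coefficients do not depend on some box. This covers coefficients that depend only on two balls of radius $r$, or on one ball of radius $2r$.

The entry $g_{(i,\alpha)}$ is a $K(V_i)$-combination of the rows of $\Gamma_i=P_i\Lambda$. This defines $\psi_{(i,\alpha)}$. Cancelling $\Lambda$ shows that the rows of $P_a$ are the vectors $\psi_\mu^\top$ for the coordinates $\mu$ of $\Gamma_a$. These vectors therefore form a basis.

**Shifts.** We have $\tau_v\Lambda=Q\Lambda$, where $Q=(\tau_vP_a)^{-1}P_{a+v}$ is a matrix over $K(V_{a+v})$. By cancellation, two far choices of $a$ give the same $Q$. Hence $Q=Q(v)$ is a constant matrix, and $\rho(v)=Q(v)^\top$ is a representation. Finally,
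$$\psi_{(i,\alpha)}^\top\Lambda=\tau_ig_{(0,\alpha)}=(\tau_i\psi_{(0,\alpha)})^\top Q(i)\Lambda .$$
Cancelling $\Lambda$ completes the proof of (1). ∎

It remains to prove the two lemmas. The first carries the gradient along a path. The second shows that the resulting coefficients do not depend on the pixels along the way.

**Lemma 1.** *Given a path of unit steps from $a$ to $a'$, every entry in $B_{a'}$ is a combination of the entries in $B_a$, with coefficients depending only on pixels within distance $2n+k$ of the path. In particular, these coefficients lie in $K^e$ whenever the path avoids $V_e$.*

*Proof.* Scan a horizontal segment of $n$ pixels from left to right. By Property 2(b), the span of the entries seen so far grows at most $n-1$ times. So at some pixel, all $c$ entries are combinations of earlier entries.

Apply the shifts $\tau_v$ to these relations. At every pixel $i$, the entries are then combinations of those at the $n-1$ pixels to its left, with coefficients depending only on pixels within distance $n+k$ of $i$. The same holds in the other three directions.

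When a box moves by one step, these relations express its new column or row through the old box. Composing them along the path proves the first claim. The second follows from $r=3n+k$. ∎

**Lemma 2.** *Let $e$ be far from $a$ and $a'$. Let $\mu,\mu_1,\dots,\mu_t$ be coordinates in $B_a\cup B_{a'}$, with $g_{\mu_1},\dots,g_{\mu_t}$ independent over $K^e$. If $g_\mu=\sum_l\varphi_lg_{\mu_l}$ with $\varphi_l\in K^e$, then every $\varphi_l$ lies in $K(V_a\cup V_{a'})$.*

*Proof.* Let $\nu$ be a coordinate outside $V_a\cup V_{a'}$. By Property 3, a path joins $e$ to the pixel of $\nu$ and avoids both balls. Lemma 1 gives $g_\nu=\sum_\eta\theta_\eta g_\eta$, where $\eta$ runs over the coordinates in $B_e$ and no $\theta_\eta$ depends on $B_a\cup B_{a'}$.

Thus the derivation
$$\xi=\partial_\nu-\sum_\eta\theta_\eta\partial_\eta$$
annihilates $F$. It also commutes with differentiation in every coordinate of $B_a\cup B_{a'}$, so it annihilates $g_\mu$ and each $g_{\mu_l}$.

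On $K^e$ the derivation $\xi$ acts as $\partial_\nu$. Applying it to the given relation yields
$$0=\sum_l(\partial_\nu\varphi_l)\,g_{\mu_l}.$$
These coefficients lie in $K^e$, so they vanish by independence. ∎

## 5. Separating Local from Global in the CNN

Suppose for a moment that $F=\Phi(u)$, where $u$ is a sum of local features. The chain rule then gives a factorization like (1), with $\psi_\mu=\partial_\mu u$ and $\Lambda$ the derivative of $\Phi$. To reverse this reasoning, we must show that the $\psi_\mu$ are the derivatives of a single function. We must also reduce their range from $r$ to its true value, which is the overlap $k-s$.

**Theorem 2.** *Assume (A), take $D\le CJ^2$, $\psi$ and $\rho$ from Theorem 1, and put $p=k-s+1$.*

(a) *The vector $\psi_{(i,\alpha)}$ depends only on pixels within distance $k-s$ of $i$.*

(b) *Every image outside the zero set of some nonzero analytic function has a neighborhood on which*
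$$F=\Phi(u),\qquad u(x)=\sum_{i\in T}f_i\big(x|_{i+[0,p)^2}\big)\in\mathbb R^D,\qquad \partial_{(i,\alpha)}u=\rho(i)\,\tau_i\psi_{(0,\alpha)},$$
*with $\Phi$ and the $f_i$ analytic.*

(c) *At every image and for every output, the block of the Hessian between any two pixel sets at distance at least $p$ has rank at most $D$.*

(d) *If $k=s$, then $D\le C$, and one may take $u(x)=\sum_i\rho(i)f(x_i)$. Here $f$ denotes local primitives of one fixed closed form $\sum_\alpha\psi_{(0,\alpha)}\,dx_\alpha$ on $\mathbb R^c$.*

In a suitable basis, $\rho(i)$ consists of signs and of rotations by angles $2\pi\langle\omega,i\rangle/N$. So the same local feature is used at every pixel, up to Fourier weights and the choice of primitive.

*Proof.* **Integrability.** Fix an output $F_o$, and let $\lambda$ be the corresponding column of $\Lambda$. By (1),
$$\partial_\nu\partial_\mu F_o=(\partial_\nu\psi_\mu)^\top\lambda+\psi_\mu^\top\partial_\nu\lambda .\tag{3}$$
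If $\mu$ and $\nu$ are more than $r$ apart, the first term vanishes. Symmetry of the Hessian then gives
$$\psi_\mu^\top\partial_\nu\lambda=\psi_\nu^\top\partial_\mu\lambda.\tag{4}$$

Define $H_a\in\mathbb K^{D\times D}$ by $H_a\psi_\mu=\partial_\mu\lambda$ for the $D$ basis coordinates $\mu$ in $B_a$. By (4), $\partial_\nu\lambda=H_a^\top\psi_\nu$ for every $\nu$ more than $r$ away from $B_a$. Hence $H_{a'}=H_a^\top$ whenever $a'$ is far from $a$.

Any two pixels have a common far pixel, so all the $H_a$ equal one symmetric matrix $H$. It follows that $\partial_\nu\lambda=H\psi_\nu$ for every $\nu$, and (3) becomes
$$\partial_\nu\partial_\mu F_o=(\partial_\nu\psi_\mu)^\top\lambda+\psi_\mu^\top H\psi_\nu .\tag{5}$$
The left side and the last term are symmetric in $\mu$ and $\nu$. As this holds for every output, $(\partial_\nu\psi_\mu-\partial_\mu\psi_\nu)^\top\Lambda=0$. Cancelling $\Lambda$ gives
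$$\partial_\nu\psi_\mu=\partial_\mu\psi_\nu\quad\text{for all }\mu,\nu.\tag{6}$$

**Range.** Fix a channel $\alpha$. Let $Z\subseteq[-r,r]^2$ be the set of pixels on which $\psi_{(0,\alpha)}$ depends. By (1), $\psi_{(i,\alpha)}$ depends on exactly $i+Z$.

Suppose some $v\in Z$ has horizontal coordinate $v_1>k-s$. Choose $v$ to be the highest point of $Z$ in that column.

Consider the segment of pixels $(0,0),\dots,(0,n-1)$. Property 2(b) gives a nontrivial relation $\sum_i\varphi_ig_{(i,\alpha)}=0$ on this segment, with coefficients that do not depend on column $v_1$. Cancelling $\Lambda$ gives
$$\sum_i\varphi_i\psi_{(i,\alpha)}=0 .$$

Let $i$ be the highest pixel with $\varphi_i\ne0$. For any lower pixel $i'$ of the segment, $i+v-i'$ lies above $v$ and so is not in $Z$. There is no wraparound, since $N\ge8r$. Exactly one term of the relation therefore depends on the pixel $i+v$, which is impossible. The other three directions are symmetric, and (a) follows.

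By (a) and (5), the Hessian block in (c) is $(\psi_\mu^\top H\psi_\nu)_{\mu,\nu}$. Its minors of order $D+1$ are analytic functions that are zero in $\mathbb K$, so they vanish at every image. This proves (c).

**Integration.** Take an image $y$ at which all $\psi_\mu$ and $\Lambda$ are defined and $\det P_0\ne0$. This excludes only the zero set of a nonzero analytic function.

By (6), on a small cube about $y$ there is an analytic $u$ with $\partial_\mu u=\psi_\mu$. It is a submersion at $y$, because $P_0(y)$ is invertible. Complete $u$ to a local coordinate system. Since $dF=\Lambda^\top du$, the function $F$ does not depend on the added coordinates. Hence $F=\Phi(u)$ near $y$.

For $S\subseteq T$, let $x^S$ agree with $x$ on $S$ and with $y$ elsewhere, and put
$$u_S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}u(x^{S'}).$$
Then $u=\sum_Su_S$, and $u_S$ depends only on $S$. If $S$ contains two pixels more than $k-s$ apart, the double difference of $u$ in those pixels vanishes by (a), so $u_S=0$. Every remaining $S$ fits in a $p\times p$ square, because $N>3(k-s)$. Grouping the terms by squares proves (b).

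If $k=s$, then $J=1$, and by (a) the vector $\psi_{(0,\alpha)}$ depends on $x_0$ alone. Equations (1) and (6) now give (d). ∎

## 6. Discussion and Implication

By Property 1, Theorem 2 applies whenever two classifiers with coprime total strides agree and one of them has a layer satisfying the numerical conditions in (A). The other network may have unity stride and any width.

**The converse.** Let
$$F(x)=\Phi\Big(\sum_i\rho(i)f\big(x|_{i+[0,p)^2}\big)\Big),$$
with $f$ and $\Phi$ analytic, $f$ valued in $\mathbb R^D$, and $\Phi$ invariant under $\rho$. Then $F$ is shift-invariant. It has an $(s,s+p-1,D)$-bottleneck for every $s$ dividing $N$: the window at $a$ reports
$$\sum_{v\in[0,s)^2}\rho(v)f\big(x|_{a+v+[0,p)^2}\big),$$
and $G$ adds these reports with weights $\rho(a)$ before applying $\Phi$. This matches the patch size $p=k-s+1$ of Theorem 2 and, without overlap, its bound $D\le C$.

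**The growth of channels.** Part (c) gives a test that can be applied at a single image.

**Corollary 1.** *Let $F$ be shift-invariant with an $(s,k,C)$-bottleneck, and let $N\ge32(k+1)$. Suppose that at some image, some output has a Hessian block of rank greater than $2k$ between pixel sets more than $k-s$ apart. Then $C>s/(2\kappa)$.*

*Proof.* Suppose $2C\kappa\le s$. Then $2\kappa(s-C\kappa)\ge\kappa s>k-s$, so $J\le2\kappa$. Hence $n\le k+1$ and $r\le4k+3$, and (A) holds. But $D\le4\kappa^2C\le2k$, contradicting Theorem 2(c). ∎

For example, the correlation $\sum_ix_ix_{i+(t,0)}$ with $0<t<N/2$ has a block of rank $N$ between columns $0$ and $t$. The bound therefore applies to it at every layer with $k-s<t$ and $N\ge32(k+1)$.

If kernel sizes and the number of layers between successive sub-samplings are bounded, then $\kappa$ is bounded independently of depth. After $\ell$ halvings of the resolution, Corollary 1 then requires $\Omega(2^\ell)$ channels. This is the rate of the familiar rule that doubles the channels at each halving, which is usually motivated by computational cost [14].

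Linear growth is also sufficient. Take any unity-stride classifier that pools $D$ features of $p\times p$ patches. Let each $s\times s$ block report its border pixels to depth $p-1$, and the sum of the features over the patches inside it. Any other patch consists entirely of border pixels. This gives a bottleneck with $k=s$ and
$$C\le4c(p-1)s+D,$$
compared with $cs^2$ for the lossless reshaping in [1]. By the same observation, the report of a $2s\times2s$ block is an analytic function of the reports of its four quarters. These bottlenecks can therefore be stacked.

**Strides with a common factor.** If the two total strides have greatest common divisor $q$, then $F$ is invariant under shifts by $q$. Reshaping the image by the factor $q$, as in [1], makes it fully shift-invariant. A layer with $q\mid s$ now has stride $s/q$, window size at most $\lceil k/q\rceil+1$, and the same $C$. Since (A) does not involve $c$, Theorem 2 applies whenever these parameters and the image size $N/q$ satisfy it.

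**Limitations.** The results concern exact equality of analytic functions on periodic images. They do not cover ReLU, max-pooling, input-dependent sampling or approximate invariance. Common networks also have $C\ge s$, so the result constrains the growth rate of their width and does not say that they collapse. For $k\ge2s$, we locate the threshold only between $s/\kappa$ and $s$.

## 7. Three Toy Examples

Each example has $c=m=1$. We use the following consequence of the chain rule: if $F=\Phi(u)$ on an open set, with $u\in\mathbb R^D$ a sum of functions of patches of side $p$, then Hessian blocks at distance at least $p$ have rank at most $D$ there.

**The threshold is exact.** Let
$$F(x)=\sum_{i_2}\Big(\sum_{i_1}x_{(i_1,i_2)}\Big)^2 .$$
A classifier computes this at any stride $s$ dividing $N$. Its first layer has $s$ channels and reports the row sums of each block. Its second layer adds these along the rows and squares the results. Thus $F$ has an $(s,k,s)$-bottleneck for every $k\ge s$.

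The Hessian block between any two distinct columns is $2I_N$. So $D\ge N$ for every $p\le N/2$, and at $C=s$ no bound independent of $N$ is possible. The condition in (A) is therefore exact for $k<2s$. This range includes stacks of $3\times3$ stride-two convolutions of any depth, for which $k=2s-1$.

**Singularities occur.** The function $F(x)=\prod_ix_i$ has an $(s,s,1)$-bottleneck. Here $D=1$, and $g_i/g_j=x_j/x_i$ forces $\psi_0$ to be a multiple of $1/x_0$. The pooled feature is $\sum_i\log|x_i|$, up to scale and an additive constant. This is why Theorem 2(b) excludes a set of images of measure zero.

**One dimension is different.** For signals on $\mathbb Z/N$, let $R$ be the $N$-periodic function with $R(t)=N|t|-t^2$ for $|t|\le N$, and put
$$F(x)=\sum_{i,j}R(i-j)x_ix_j .$$
This function is shift-invariant. Between two distinct blocks, $R(i-j)$ is a quadratic polynomial in $i$ and $j$. Four channels therefore suffice at every stride, without overlap. Each block reports its internal contribution and the moments $\sum_vx_{a+v}$, $\sum_vv\,x_{a+v}$ and $\sum_vv^2x_{a+v}$.

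Now let $N=2pM$ with $M\ge2$. The Hessian block between the odd and the even multiples of $p$ is twice the $M\times M$ circulant generated by $R(p+2pl)$. The second difference of this sequence is $-8p^2$, plus $2Np$ at $l=0$ and $l=-1$. The differenced circulant is thus a rank-one matrix plus $2Np(I+\Pi)$, where $\Pi$ is a cyclic shift. Its rank is at least $M-2$.

Hence $D\ge N/(2p)-2$. In one dimension, no fixed patch size and no fixed number of pooled features can replace four strided channels.

## 8. Conclusion

Reshaping the image removes the stride from any all convolutional net. When the image is left unchanged, independence of the stride is a strong constraint. A single layer with $C\lfloor k/s\rfloor<s$ forces an analytic classifier to be, near almost every image, a function of boundedly many pooled local features. Avoiding this requires channels that grow linearly with the cumulative stride. Whether the threshold remains exactly $C=s$ for $k\ge2s$ is open.
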